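# On the Minimax Regret of Online Coded Caching with Uncoded Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online coded caching, $K$ users with caches of size $M$ request files from a library of size $N$ according to an unknown distribution. Nayak, Shah and Karamchandani showed that constant regret is possible against an oracle that caches the files of popularity at least $1/(KM)$. Their constant diverges as any popularity approaches this threshold, and we ask how small it can be made. Let $\Lambda=\min\{M,\,N/M,\,KM/N\}$ exceed a suitable absolute constant. We prove that every policy with uncoded placement and arbitrary delivery has regret $\Omega(N\ln\Lambda)$ for some distribution and horizon. If also $N\ge M\ln^2M$, we give such a policy with regret $O(N\ln\Lambda)$ for all distributions and horizons. When coded placement is allowed, we prove a lower bound of $\Omega(N)$.

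## I. Introduction

Caches near the users let a network move traffic out of its busiest hours. Maddah-Ali and Niesen [1], [2] showed that they also allow one coded broadcast to serve many different requests. For files of unequal popularity, schemes close to the optimum were developed in [3]–[5]. The scheme of Zhang, Lin and Wang [5] is particularly simple: it applies coded caching to the files of popularity at least $1/(KM)$ and ignores the others.

Nayak, Shah and Karamchandani [6] took this scheme as an oracle and studied the cost of learning the popularities. They showed that thresholding the empirical popularities has regret $O(\Delta^{-2}+N/M)$, where $\Delta$ is the smallest distance from a popularity to the threshold. They also proved a lower bound for policies that cache one subset of files uniformly, under an approximate rate formula. The two bounds are far apart. For $KM\ge2N$, the lower bound is $O(N/M)$, while the upper bound is at least of order $(KM)^2$ as soon as one file is below the threshold.

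We find the best guarantee that holds for all distributions and horizons. If $\Lambda=\min\{M,N/M,KM/N\}$ is large and $N\ge M\ln^2M$, then among policies with uncoded placement this guarantee is
$$\Theta\!\left(N\ln\min\left\{M,\ \frac NM,\ \frac{KM}{N}\right\}\right).$$
In this regime the dependence on $\Delta$ can be removed, and the regret stays bounded as $K\to\infty$.

The lower bound is the main difficulty. The oracle is not optimal, so a learner may pay for its mistakes with a better code. To exclude this, we need a converse that matches the oracle up to a vanishing relative error. Under uncoded placement, exact converses are known for uniform popularity [7], [8], for two files [9] and for two users [10]. They reveal the users' caches one after another. We alternate that step with an average over users, based on the chain-rule proof of Shearer's inequality (see [11]). The statistical part of the argument is Assouad's method [12]. The logarithm comes from evenly spaced gaps, as in bandit problems with a margin condition [13].

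Regret for a single cache has been studied under adversarial [14] and stochastic [15] requests. For coded caching, [16] treats adversarial requests, and [17] proposes a ranking-based policy and evaluates it against a different oracle. Neither gives minimax bounds for the problem of [6]. Our policy hedges on files that it cannot classify, which resembles prediction with abstention [18]. It uses the square-root division of memory from [4].

Section II gives the model. Section III presents the policy, and Section IV the lower bounds. Section V lists open questions. Longer proofs are in the Appendix.

## II. System Model

A server holds $N$ files $W_1,\dots,W_N$, each consisting of $F$ independent uniform bits. It is connected by a broadcast link to $K$ users, each with a cache of $MF$ bits. Every slot has two phases.

1. *Placement.* The policy fills the caches, using past requests and its own randomness. The placement is *uncoded* if each cache stores library bits whose positions do not depend on the file contents.
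2. *Delivery.* The users request files independently from an unknown distribution $\mathbf p$. The server broadcasts a message $X$, which may be any function of the library. Its length is determined by the placement and the requests. Each user must recover its file from $X$ and its cache.

The *rate* is the length of $X$ divided by $F$. Our lower bounds hold for every $F$. Achievable rates are, as usual, for $F\to\infty$.

Define
$$x_i=KMp_i,\qquad \delta_i=|x_i-1|,\qquad S^*=\{i:x_i\ge1\},\qquad N_1=|S^*|,$$
and write $x(S)=\sum_{i\in S}x_i$. The files in $S^*$ are called *popular*.

The oracle of [6, Sec. II] applies the decentralized scheme [2] to $S^*$ and serves every other request directly. With $P=\sum_{i\in S^*}p_i$, its expected rate is $K_o=\bar K_o-g/M$, where
$$M\bar K_o=(N_1-M)_++x([N]\setminus S^*),\qquad g=(N_1-M)_+\Big(1-\frac{MP}{N_1}\Big)^K. \tag{1}$$
The *regret* of a policy $\pi$ with rate $K_\pi(t)$ in slot $t$ is
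$$R_\pi(T)=\sum_{t=1}^T\mathbb E[K_\pi(t)-K_o].$$

In [6], the approximation $\bar K_o\ge K_o$ is also used as the benchmark. We prove the upper bound against $K_o$ and the lower bounds against $\bar K_o$, so all results hold for both. We do not consider the variant of the oracle that uses its spare memory when $N_1<M$. The instances in our lower bounds have $N_1>M$.

An example shows why the oracle can be beaten. Suppose $4M$ files are well above the threshold, $5M$ files lie exactly on it, and there are no others. Then $\bar K_o=8$. Now cut each file in two. Use $2/5$ of every cache for the first halves of the $4M$ files, and $3/5$ for the second halves of all $9M$ files. The two coded deliveries cost at most $2$ and $3.25$, and the uncached halves cost at most $2.5$ on average. The total is $7.75$. Thus the usual hard instance, with many files near the threshold, can give a learner negative regret against $\bar K_o$.

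Throughout, $[N]=\{1,\dots,N\}$, $\tau=KM/N$ and $\Lambda=\min\{M,N/M,\tau\}$. **We assume that $M$ is an integer and that $\Lambda\ge\Lambda_0$, a sufficiently large absolute constant.** The constants $c,C>0$ and those in $O(\cdot)$ are absolute and may change between lines.

## III. Online Scheme and Achievable Regret

The policy uses two schemes, both with uncoded placement. Each takes nested sets of files $A\subseteq B$, where $U=B\setminus A$ holds the undecided files. Write $a=|A|$, $b=|B|$ and $u=|U|$.

- **Split scheme** ($a\ge M$). Cut each file in two. A fraction $\sqrt a/(\sqrt a+\sqrt b)$ of each cache runs the centralized scheme [1] on the first halves of the files in $A$. The rest runs it on the second halves of the files in $B$. Every other requested half is broadcast once.
- **Pairing scheme** ($a\ge2M$). Let $q'\in(0,1)$ and $q=1-(1-q')^2$ satisfy $aq+uq'=M$. Each user stores each bit independently, with probability $q$ for files in $A$ and $q'$ for files in $U$. For each user requesting a file in $U$, the server pairs up the bits that this user lacks and broadcasts the XOR of each pair. It then delivers the first bits of the pairs, together with the requests for $A$, by the coded delivery of [2]. Requests outside $B$ are served directly.

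For a scheme with expected rate $R$, let $\xi=M(R-\bar K_o)$. Also let
$$L(S)=\sum_{i\in S\triangle S^*}\delta_i,\qquad \bar L=\frac{L(A)+L(B)}2-(M-N_1)_+ .$$

**Lemma 1.** *The split scheme satisfies*
$$\xi\le\bar L-\frac{u^2}{16b}-\frac{(b-M)^2}{24KM}-\frac1{12M}\sum_{i\in U}\min\{x_i,1\}^2. \tag{2}$$
*The pairing scheme satisfies $M/(2N)\le q'\le1/2$ and*
$$\xi\le\bar L-q'\big(x(U)/2-u/3\big). \tag{3}$$

**Lemma 2.** *If $N\ge M\ln^2M$, then $g\le Ne^{-\tau/2}$ and $g\le(N_1-M)_+^2/(96KM)$.*

These lemmas are proved in Appendices A and B.

We now define the policy $\mathcal H$. In slot $t$, let $s=\lfloor(t-1)/(2M)\rfloor$. Fix $s_0$ so that $w=4\sqrt{(\ln s)/s}\le1/200$ for all $s\ge s_0$. While $s<s_0$, use the split scheme with $A=B=[N]$.

For $s\ge s_0$, let $sy_i$ and $sz_i$ be the numbers of requests for file $i$ in the first and second blocks of $sM$ slots. Thus $y$ and $z$ are independent unbiased estimates of $x$. Put $A_0=\{i:y_i\ge1+w\}$ and $B_0=\{i:y_i\ge1-w\}$.

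- **Random window.** If $s\le\Lambda^3$ and $|A_0|\ge M$, draw an integer $h\ge1$ with probability $2^{-h}$ and set $v=h/\sqrt s$. Use the split scheme with $A=A_0\cup\{i:z_i\ge1+v\}$ and $B=A_0\cup\{i:z_i\ge1-v\}$.
- **Wide window.** In all other cases, proceed as follows. If $|B_0|<M$, store $B_0$ in full and serve other requests directly. Otherwise let $B=B_0$, and obtain $A$ by padding $A_0$ with files of $B_0$ to size $\max\{M,|A_0|\}$. Use the split scheme if $a<2M$. If $a\ge2M$, choose between the two schemes by a fair coin.

**Theorem 1.** *Suppose $\Lambda\ge\Lambda_0$ and $N\ge M\ln^2M$. For every $\mathbf p$ and every $T$,*
$$R_{\mathcal H}(T)\le CN\ln\big(2+\min\{T/M,\Lambda\}\big).$$

*Proof.* A slot contributes $\mathbb E[\xi+g]/M$ to the regret, and each value of $s$ lasts $2M$ slots. The slots with $s<s_0$ have rate at most $N/M$ and contribute $O(N)$. Assume $s\ge s_0$.

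Bernstein's inequality gives
$$\mathbb P(|y_i-x_i|\ge d)\le2\exp\Big(-\frac{sd^2}{2(x_i+d)}\Big), \tag{4}$$
and the same holds for $z_i$. Call file $i$ *misestimated* if $|y_i-x_i|\ge d_i:=\max\{w,\delta_i/2\}$. Let $\Psi$ be the sum of $1+\delta_i$ over the misestimated files. Since $x_i\le1+2d_i$, (4) gives
$$\mathbb E\Psi\le\sum_i2(1+2d_i)e^{-s\min\{d_i^2,d_i\}/8}\le CN/s^2. \tag{5}$$
All files in $A_0\setminus S^*$ and in $S^*\setminus B_0$ are misestimated. So is every file in $B_0\setminus A_0$ with $\delta_i>2w$.

*1) Random window.* Condition on $y$. Use (2) and the inequality $u^2/(16N)\ge\gamma u-4\gamma^2N$ with $\gamma=400v$. This gives $\xi\le CNv^2+\sum_i\xi_i$, where
$$\xi_i=\frac{\delta_i}2\big(\mathbf 1\{i\in A\triangle S^*\}+\mathbf 1\{i\in B\triangle S^*\}\big)-400v\,\mathbf 1\{i\in U\}.$$
The files in $A_0$ contribute at most $\Psi$ to the sum.

Let $i\notin A_0$. If $|z_i-x_i|<\delta_i/2$, the first term of $\xi_i$ vanishes unless $i\in U$, in which case it equals $\delta_i/2\le v$. Hence
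$$\xi_i\le\delta_i\mathbf 1\{|z_i-x_i|\ge\delta_i/2\}-399v\,\mathbf 1\{i\in U\}.$$
By (4), the first term has mean at most $2\delta_i e^{-s\min\{\delta_i^2,\delta_i\}/20}$. This is $O(1/s)$ when $\delta_i>1$.

Suppose $\delta_i\le1$, and put $\zeta=\delta_i\sqrt s$. With probability at least $2^{-\zeta-3}$ we have $h=\lceil\zeta\rceil+2$. Independently, Chebyshev's inequality gives $|z_i-x_i|<2/\sqrt s$ with probability at least $1/2$. Together these events imply $i\in U$ and $v\ge\delta_i$. Therefore
$$\mathbb E\xi_i\le\delta_i\big(2e^{-\zeta^2/20}-399\cdot2^{-\zeta-4}\big)\le0,$$
because $2^\zeta e^{-\zeta^2/20}\le e^{5\ln^22}<12$.

Finally, $\mathbb Ev^2=6/s$, and Lemma 2 gives $g\le CN/s$ since $s\le\tau^3$. Thus
$$\mathbb E[\xi+g\mid y]\le CN/s+\Psi. \tag{6}$$

*2) Wide window.* If $|B_0|<M$, then $\xi+g\le x(S^*\setminus B_0)\le\Psi$. Otherwise, $|A_0|\le N_1+\Psi$ gives
$$|B\setminus S^*|=u+a-N_1+|S^*\setminus B|\le u+(M-N_1)_++2\Psi.$$
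Also $L(B)\le2w|B\setminus S^*|+\Psi$ and $L(A)\le L(B)+2wu+\Psi$. Hence $\bar L\le3wu+2\Psi$.

All but at most $\Psi$ files of $U$ have $x_i\ge0.99$. So the last term subtracted in (2) is at least $u/(16M)-\Psi$, and the term subtracted in (3) is at least $uM/(16N)-\Psi$.

Since $N_1\le b+\Psi$ and $N\le KM$, Lemma 2 gives $g\le(b-M)^2/(96KM)+\Psi$. Averaging over the coin, we obtain $\mathbb E[\xi+g\mid y]\le\Phi+4\Psi$, where
$$\Phi=3wu-\frac{u^2}{32b}-\frac{(b-M)^2}{96KM}-\frac u{32M}-\frac{uM}{32N}\mathbf 1\{a\ge2M\}.$$
The first two terms sum to at most $72w^2b$. We make four observations.

- If $a<2M$, then either $b\le4M$, or $u\ge b/2$ and $\Phi\le0$. In both cases $\Phi\le Cw^2M$.
- If $s>M^3$, then $3w\le1/(32M)$, so $\Phi\le0$.
- If $s>(N/M)^3$ and $a\ge2M$, then $3w\le M/(32N)$, so $\Phi\le0$.
- If $s>\tau^3$, maximizing over $b$ gives $\Phi\le72w^2M+Cw^4KM\le72w^2M+CNs^{-3/2}$.

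The wide window is used only if $a=M$ or $s>\Lambda^3$, so at least one observation applies. Consequently
$$\Phi\le CM\frac{\ln s}{s}\mathbf 1\{s\le M^3\}+CNs^{-3/2}. \tag{7}$$
The right sides of (5) and (7) sum over all $s$ to $O(N+M\ln^2M)=O(N)$. Adding (6) over $s\le\min\{T/M,\Lambda^3\}$ completes the proof. ∎

Each of the three terms in $\Lambda$ corresponds to an inefficiency of the oracle. It repeats transmissions of uncached files ($M$), its placement is decentralized ($KM/N$), and it stores all cached files at the same density ($N/M$). The next section shows that no uncoded placement can exploit these, or anything else, to improve the order of the regret.

## IV. Lower Bound

**Theorem 2.** *There are absolute constants $c,C_0>0$ with the following property. Suppose $\Lambda\ge\Lambda_0$ and $C_0\le T/M\le\sqrt\Lambda$. For every policy $\pi$ with uncoded placement, there is a distribution $\mathbf p$ such that*
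$$R_\pi(T)\ge cN\ln(T/M).$$

We first describe the instances. Fix $\varepsilon\in(0,1/2]$ and let $n=\lfloor\varepsilon N/36\rfloor$. Choose $n$ disjoint pairs of files, which we call *marginal*. In pair $j$, one file has $x_i=1+36j/N$ and the other has $x_i=1-36j/N$. A hidden sign decides which is which.

The remaining $n_0=N-2n$ files, called *heavy*, share the remaining probability equally. They have $x_i\ge\tau$. Thus $N_1=N-n$ for every choice of signs.

The gaps are spaced widely enough that the gain seen in Section II cannot pay for the misplaced files. The next lemma makes this precise for every delivery code.

**Lemma 3.** *To each uncoded placement one can attach numbers $\alpha_i\in[0,1]$, one for each marginal file and not depending on the signs, such that the following holds. Put $m_i=1-\alpha_i$ if file $i$ is popular and $m_i=\alpha_i$ otherwise. For all signs and every delivery scheme, the expected rate $R$ satisfies*
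$$M(R-\bar K_o)\ge\frac16\sum_{i\ \mathrm{marginal}}\delta_im_i-CN\big(\varepsilon^3+\Lambda^{-1/2}\big).$$

The proof is in Appendix C.

*Proof of Theorem 2.* Take $\varepsilon=(M/T)^{1/3}$ and draw the signs independently and uniformly.

Consider slot $t$. Flipping the sign of a pair with gap $\delta\le1/2$ changes the law of the past requests by a KL divergence of
$$K(t-1)\cdot\frac{2\delta}{KM}\ln\frac{1+\delta}{1-\delta}\le\frac{5\delta^2t}{M}.$$
If $\delta\le\delta(t):=\sqrt{M/(10t)}$, Pinsker's inequality bounds the total variation distance by $1/2$. The number $\alpha_i$ depends only on the past requests and the policy's randomness. For each file $i$ of such a pair, we therefore have
$$\mathbb Em_i=\tfrac12\big(1-\mathbb E[\alpha_i\mid i\in S^*]+\mathbb E[\alpha_i\mid i\notin S^*]\big)\ge\tfrac14. \tag{8}$$

For $M/\varepsilon^2\le t\le T$ we have $72/N\le\delta(t)\le\varepsilon$. So (8) applies to the first $\lfloor N\delta(t)/36\rfloor$ pairs, whose gaps sum to at least $N\delta(t)^2/144$. Hence
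$$\mathbb E\sum_i\delta_im_i\ge\frac{NM}{2880\,t}.$$
In earlier slots this sum is nonnegative. Applying Lemma 3 in every slot shows that the regret, averaged over the signs, is at least
$$\sum_{M/\varepsilon^2\le t\le T}\frac{N}{17280\,t}-CN\frac TM\big(\varepsilon^3+\Lambda^{-1/2}\big)\ \ge\ \frac{N\ln(T/M)}{51840}-O(N).$$
For $C_0$ large enough this is at least $cN\ln(T/M)$. Some choice of signs attains the average. ∎

Regret against this oracle can decrease with time, so a guarantee up to time $T$ is a bound on its running maximum. Combining Theorem 1 with Theorem 2 at the horizon $\min\{T,\lfloor M\sqrt\Lambda\rfloor\}$ gives our main result.

**Corollary 1.** *Suppose $\Lambda\ge\Lambda_0$ and $N\ge M\ln^2M$. For $C_0M\le T\le\infty$,*
$$\inf_\pi\ \sup_{\mathbf p}\ \sup_{t\le T}R_\pi(t)=\Theta\!\left(N\ln\min\left\{\frac TM,\ M,\ \frac NM,\ \frac{KM}N\right\}\right),$$
*where the infimum is over policies with uncoded placement.*

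Coded placement can save at most the logarithm, as the next theorem shows. Its proof is in Appendix D.

**Theorem 3.** *Suppose $\Lambda\ge\Lambda_0$. For every policy $\pi$, with coded or uncoded placement, there is a distribution $\mathbf p$ such that $R_\pi(\lfloor M/1024\rfloor)\ge cN$.*

*Remark.* The class $\mathcal C$ of [6, Sec. IV] cannot attain Theorem 1 under the rate formula used there. That formula charges $|S|/M-1+x([N]\setminus S)/M$ for caching a set $S$ with $|S|>M$. A smaller set is charged at least as much as $S=[N]$, so we may replace it by $[N]$. For $T\ge M$, take $\lfloor N/4\rfloor$ pairs, all with gap $\delta(T)$. The excess in a slot is $L(S)/M$. Applying (8) with $\alpha_i=\mathbf 1\{i\in S\}$ gives regret at least $cN\sqrt{T/M}$.

## V. Conclusions and Future Work

For large $\Lambda$ and $N\ge M\ln^2M$, the best uniform regret guarantee against the threshold oracle under uncoded placement is $\Theta(N\ln\Lambda)$. We have not optimized the constants, so the result describes scaling and does not predict performance in small systems.

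With coded placement, our bounds leave a gap between $N$ and $N\ln\Lambda$. We also do not determine the regret when $KM=O(N)$ or $N<M\ln^2M$. Finally, $\mathcal H$ makes no attempt to limit cache updates, and we leave open the smallest switching cost compatible with optimal regret.

## Appendix

### A. Proof of Lemma 1

By (1), every set $S$ satisfies $|S|-M+x([N]\setminus S)-M\bar K_o=L(S)-(M-N_1)_+$. Averaging over $S=A,B$ gives
$$M\bar K_o+\bar L=a+\frac u2-M+\frac{x(U)}2+x([N]\setminus B). \tag{9}$$

*Split scheme.* With $n$ files and memory $m$, put $\kappa=Km/n$. For every request vector, the scheme of [1] achieves the piecewise linear interpolation $r(\kappa)$ of the values $(K-\kappa)/(\kappa+1)$ at integer $\kappa$.

Let $1\le\kappa\le K$, $j=\lceil\kappa\rceil$, $\phi=j-\kappa$ and $\varrho=K/\kappa-1$. Then $r(\kappa)+1=(K+1)(j+\phi)/(j(j+1))$, so
$$\varrho-r(\kappa)=\frac{j(K-j)+(K+1)\phi^2}{\kappa j(j+1)}\ge\frac{K-j+\phi^2}{3\kappa^2}\ge\frac{\varrho^2}{3K}.$$
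The last step uses $(K-j+\phi)^2\le(K-j+1)(K-j+\phi^2)$.

For the two halves we have
$$\varrho_A+1=\frac{\sqrt a(\sqrt a+\sqrt b)}{2M},\qquad \varrho_B+1=\frac{\sqrt b(\sqrt a+\sqrt b)}{2M}.$$
Both quantities lie in $[1,N/M]$, so both values of $\kappa$ lie in $[1,K]$. Also $\varrho_B\ge(b-M)/(2M)$. Hence $M$ times the rate of the two coded deliveries is at most
$$\frac M2\Big(\varrho_A+\varrho_B-\frac{\varrho_B^2}{3K}\Big)\le\frac{a+b}2-M-\frac{(\sqrt b-\sqrt a)^2}4-\frac{(b-M)^2}{24KM}.$$
Here $(\sqrt b-\sqrt a)^2\ge u^2/(4b)$.

An uncached half of file $i$ is sent with probability $1-(1-p_i)^K$. The difference $Kp-1+(1-p)^K$ increases with $p$. By the Bonferroni inequalities, it is at least $\binom K2p^2-\binom K3p^3\ge(Kp)^2/6$ when $Kp\le1$. So the half is sent with probability at most $x_i/M-\min\{x_i,1\}^2/(6M^2)$. Adding these costs and using (9) gives (2).

*Pairing scheme.* We have $q/2\le q'\le q$ and $M/N\le q\le M/a\le1/2$, which gives the bounds on $q'$.

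A request for a file in $U$ first costs $(1-q')/2$ for the XORs. After that, every other user knows both bits of a pair with probability $q$, independently across users and pairs. The requester still needs $(1-q')F/2\le(1-q)F$ bits.

Thus every user with a request in $B$ needs at most $(1-q)F$ bits, each known to each other user independently with probability $q$. For every nonempty set $G$ of users, the delivery of [2] sends the zero-padded XOR, over $k\in G$, of the bits needed by $k$ and known exactly to $G\setminus\{k\}$. Its rate is at most
$$\sum_{G\neq\emptyset}q^{|G|-1}(1-q)^{K-|G|+1}\le\frac1q-1.$$
Since $M/q=a+u/(2-q')$, we obtain
$$MR\le a+\frac u{2-q'}-M+\frac{1-q'}2x(U)+x([N]\setminus B).$$
Now (3) follows from (9) and $1/(2-q')\le1/2+q'/3$. ∎

### B. Proof of Lemma 2

Assume $N_1>M$, since otherwise $g=0$. Let $\kappa=KM/N_1\ge\tau$. Since $P\ge1-1/\tau\ge1/2$, we have $g\le(N_1-M)e^{-\kappa/2}$. This gives the first bound.

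For the second bound, it suffices to show $96\kappa e^{-\kappa/2}\le1-M/N_1$. If $N_1\ge2M$, the right side is at least $1/2$, and $\kappa\ge\Lambda_0$. If $N_1<2M$, the right side is at least $1/(2M)$, and $\kappa\ge K/2=\tau N/(2M)\ge\ln^2M$. In both cases the inequality holds for $\Lambda_0$ large. ∎

### C. Proof of Lemma 3

Write $\nu=N-n=n_0+n$ and $\mathrm{err}=O(N\varepsilon^3+N\Lambda^{-1/2})$. Note that $\nu\ge n_0\ge N/2$. Sums over $i$ run over the marginal files.

**1) Levels.** Let $\Omega$ be the set of bit positions in the library. We identify each file $W_i$ and each cache $C_k$ with a subset of $\Omega$. Let $d_b$ be the number of caches that contain bit $b$. Define the *level* of $b$ by
$$\lambda_b=\frac{\nu(d_b+J)}{KM}>0,\qquad\text{where } J=1+\frac{K\sqrt\Lambda}{n_0}.$$
Write $\langle f\rangle_i$ for the average of $f(\lambda_b)$ over the bits of file $i$, and $\langle f\rangle_h$ for its average over the bits of all heavy files. Set
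$$\alpha_i=\langle\min\{\lambda,1\}\rangle_i .$$
These numbers do not depend on the signs.

We have $\sum_bd_b\le KMF$ and $J/\tau\le3\Lambda^{-1/2}$. Hence
$$n_0\langle\lambda\rangle_h+\sum_i\langle\lambda\rangle_i\le\nu(1+J/\tau)\le\nu+\mathrm{err}. \tag{10}$$

**2) Averaging over users.** Fix the signs and a request vector $(r_1,\dots,r_K)$. For $Y\subseteq\Omega$, let
$$\rho(Y)=H(X\mid\text{bits outside }Y).$$
Then $\rho(\emptyset)=0$, and $\rho(\Omega)$ is at most the length of $X$. For $b\notin Y$,
$$\rho(Y\cup\{b\})-\rho(Y)=1-H\big(\text{bit }b\mid X,\ \text{bits outside }Y\cup\{b\}\big).$$
This increment is nonnegative and does not increase as $Y$ grows, so $\rho$ is monotone and submodular. By decodability, the increment equals $1$ if $b\in W_{r_k}$ and $Y\cup\{b\}$ is disjoint from $C_k$. With $E_k=C_k\cup W_{r_k}$, every $Y$ therefore satisfies
$$\rho(Y)\ge\rho(Y\setminus C_k)=\rho(Y\setminus E_k)+|(Y\cap W_{r_k})\setminus C_k|. \tag{11}$$

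Call a user *regular* if it requests a heavy file that at most $J$ users request. Let $n_b$ be the number of regular users $k$ with $b\in W_{r_k}\setminus C_k$. Define
$$\omega_b=\frac{n_b}{d_b+J},\qquad \omega(Y)=\sum_{b\in Y}\omega_b,\qquad e(Y)=\rho(Y)-\omega(Y).$$
For $\theta>0$, put
$$Y_\theta=\{b\in Y:\lambda_b\le\theta\},\qquad D(\theta,Y)=\frac1\theta\int_0^\theta e(Y_\phi)\,d\phi.$$

*Claim. For every $Y$, the function $D(\theta,Y)$ is nonnegative and nondecreasing in $\theta$, and $e(Y_\theta)\ge D(\theta,Y)$.*

To prove this, add the bits of $Y_\theta$ one at a time in order of increasing level. Let $\sigma_b$ be the increment of $\rho$ when $b$ is added. Submodularity gives $\rho(Y_\theta\setminus E_k)\ge\sum_{b\in Y_\theta\setminus E_k}\sigma_b$. By (11),
$$\sum_{b\in Y_\theta\cap E_k}\sigma_b\ge|(Y_\theta\cap W_{r_k})\setminus C_k|.$$
Sum this over the regular users. A bit $b$ lies in $E_k$ for at most $d_b+J$ of them, so $\sum_{b\in Y_\theta}(d_b+J)(\sigma_b-\omega_b)\ge0$.

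For $\phi\le\theta$ we have $e(Y_\phi)=\sum_{b\in Y_\phi}(\sigma_b-\omega_b)$. It follows that
$$\theta\big(e(Y_\theta)-D(\theta,Y)\big)=\sum_{b\in Y_\theta}\lambda_b(\sigma_b-\omega_b)\ge0.$$
Finally, $D$ is continuous in $\theta$ and vanishes near zero. Except at finitely many points, its derivative is $(e(Y_\theta)-D)/\theta\ge0$. This proves the claim.

**3) Removing the marginal requests.** Let $\mathcal D$ be the set of requested marginal files. For $i\in\mathcal D$, let $k(i)$ be the first user who requests $i$. Since $\omega$ vanishes on marginal files, (11) gives
$$e(Y)\ge e(Y\setminus E_{k(i)})+|(Y\cap W_i)\setminus C_{k(i)}|-\omega(Y\cap C_{k(i)}). \tag{12}$$
Applying (12) to $Y_\phi$ and averaging over $\phi\in[0,\theta]$ gives
$$D(\theta,Y)\ge D(\theta,Y\setminus E_{k(i)})+\sum_{b\in(Y\cap W_i)\setminus C_{k(i)}}\Big(1-\frac{\lambda_b}\theta\Big)_+-\sum_{b\in Y\cap C_{k(i)}}\omega_b\Big(1-\frac{\lambda_b}\theta\Big)_+. \tag{13}$$

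Put $\theta_i=(1+x_i)/2$ and $\bar\theta=1+\varepsilon/2$. For $\phi\in(0,\bar\theta]$, define
$$f_{i,\phi}(\lambda)=\begin{cases}\mathbf 1\{\lambda\le\phi\},&\phi<\theta_i,\\ (1-\lambda/\theta_i)_+,&\phi\ge\theta_i.\end{cases}$$
Define an order $\prec_\phi$ on the marginal files as follows. Those with $\theta_i>\phi$ come first, by increasing pair index. The rest follow, by decreasing $\theta_i$.

Start from $Y=\Omega_\phi$ and remove the sets $E_{k(i)}$, $i\in\mathcal D$, in this order. For the first group, use (12). Then use the claim to pass from $e(Y)$ to $D(\phi,Y)$. For each file of the second group, lower the first argument of $D$ to $\theta_i$ and use (13). At the end, use $D\ge0$. This yields
$$e(\Omega_\phi)\ge\sum_{i\in\mathcal D}\Big[\sum_{b\in W_i\setminus C^{(i)}}f_{i,\phi}(\lambda_b)-\sum_{b\in C_{k(i)}}\omega_bf_{i,\phi}(\lambda_b)\Big], \tag{14}$$
where $C^{(i)}$ is the union of the caches $C_{k(i')}$ over $i'\in\mathcal D$ with $i'\preceq_\phi i$.

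**4) Averaging over requests.** We use three estimates.

- We have $\mathbb P(i\in\mathcal D)\ge x_i/M-x_i^2/(2M^2)$.
- For $b\in W_i$, a union bound over users and the inequality $d_b\le KM\lambda_b/\nu$ give
$$\mathbb P(i\in\mathcal D,\ b\in C^{(i)})\le d_bp_i+Kp_i\,d_b\sum_{i'\prec_\phi i}p_{i'}\le\frac{x_i\lambda_b}{M\nu}\Big(M+\sum_{i'\prec_\phi i}x_{i'}\Big).$$
- For a bit $b$ of a heavy file, $\mathbb E[n_b\mid r_k=i]\le K/n_0$. Hence
$$\mathbb E\big[\omega_b\mathbf 1\{i\in\mathcal D,\ b\in C_{k(i)}\}\big]\le\frac{d_bp_iK}{n_0(d_b+J)}\le\frac{x_i}{Mn_0}.$$

Substitute these into (14). Since $x_i\le3/2$, $\lambda f_{i,\phi}(\lambda)\le2$ and $N/M+M\le2N/\Lambda$, we get
$$\frac MF\mathbb Ee(\Omega_\phi)\ge\sum_ix_i\Big[\langle f_{i,\phi}\rangle_i-\langle f_{i,\phi}\rangle_h-\frac{\langle\lambda f_{i,\phi}\rangle_i}{\nu}\sum_{i'\prec_\phi i}x_{i'}\Big]-\mathrm{err}. \tag{15}$$

The claim, applied with $\theta\to\infty$, gives $e(\Omega)\ge D(\bar\theta,\Omega)$. We therefore average (15) over $\phi\in(0,\bar\theta]$. The average of $f_{i,\phi}(\lambda)$ is exactly $(1-\lambda/\theta_i)_+$. To bound the last term in the bracket, we split the range of $\phi$.

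For $\phi<1-\varepsilon/2$, all files are ordered by pair index. A file in pair $j$ then has
$$\frac{x_i}\nu\sum_{i'\prec_\phi i}x_{i'}\le\frac{3j}{\nu}\le\frac{6j}N=\frac{\delta_i}6.$$
Moreover,
$$\int_0^1\langle\lambda\mathbf 1\{\lambda\le\phi\}\rangle_i\,d\phi=\langle\lambda(1-\lambda)_+\rangle_i\le\min\{\alpha_i,1-\alpha_i\}\le m_i.$$
So this range costs at most $\frac16\sum_i\delta_im_i$.

The remaining range has length $\varepsilon$ and costs $O(\varepsilon n^2/\nu)=O(N\varepsilon^3)$. We conclude that
$$\frac MF\mathbb Ee(\Omega)\ge\sum_iG_i-\frac16\sum_i\delta_im_i-\mathrm{err}, \tag{16}$$
where
$$G_i=\kappa_i\big(\langle\min\{\lambda,\theta_i\}\rangle_h-\langle\min\{\lambda,\theta_i\}\rangle_i\big),\qquad\kappa_i=\frac{x_i}{\theta_i}.$$

Next, let $\eta$ be the probability that a given user is regular. Markov's inequality gives $1-\eta\le1/\tau+\Lambda^{-1/2}\le2\Lambda^{-1/2}$. By symmetry, a bit of a heavy file has $\mathbb En_b=(K-d_b)\eta/n_0$.

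Put $V=\langle(\lambda-1)^2/\lambda\rangle_h$, so that $\langle1/\lambda\rangle_h=2-\langle\lambda\rangle_h+V$. Then
$$\frac MF\mathbb E\omega(\Omega)\ge\eta\nu\langle1/\lambda\rangle_h-M\ge\nu\big(2-\langle\lambda\rangle_h\big)+\eta\nu V-M-\mathrm{err}. \tag{17}$$
We have $FR\ge\mathbb E[e(\Omega)+\omega(\Omega)]$. Combining (10), (16) and (17) gives
$$MR\ge\nu-M+\eta\nu V-n\langle\lambda\rangle_h+\sum_i\big(G_i+\langle\lambda\rangle_i\big)-\frac16\sum_i\delta_im_i-\mathrm{err}. \tag{18}$$

**5) The contribution of each file.** Note that $\delta_i/3\le|\kappa_i-1|\le\varepsilon$.

If file $i$ is unpopular, then $\kappa_i<1$ and
$$G_i+\langle\lambda\rangle_i\ge\kappa_i\langle\min\{\lambda,\theta_i\}\rangle_h+(1-\kappa_i)\langle\lambda\rangle_i\ge x_i-\langle(\theta_i-\lambda)_+\rangle_h+\frac{\delta_im_i}3.$$

If file $i$ is popular, then $\kappa_i>1$. Put $\mu=\langle\min\{\lambda,\theta_i\}\rangle_h$ and $\mu'=\langle\min\{\lambda,\theta_i\}\rangle_i$. We have $\mu\ge1-\langle(1-\lambda)_+\rangle_h\ge1-\sqrt V$ and $\mu'\le\alpha_i+\varepsilon$. Therefore
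$$G_i+\langle\lambda\rangle_i\ge\mu+(\kappa_i-1)(\mu-\mu')\ge\langle\lambda\rangle_h-\langle(\lambda-\theta_i)_+\rangle_h+\frac{\delta_im_i}3-\varepsilon\big(\varepsilon+\sqrt V\big).$$

For pair $j$, the two positive parts in these bounds sum to $(|\lambda-1|-18j/N)_+$. Since $n\le N/36$,
$$\sum_{j=1}^n\Big(|\lambda-1|-\frac{18j}N\Big)_+\le\frac N{36}\min\{|\lambda-1|^2,|\lambda-1|\}\le\frac N{18}\cdot\frac{(\lambda-1)^2}\lambda.$$
Also $n\varepsilon(\varepsilon+\sqrt V)\le NV/72+O(N\varepsilon^3)$. Substituting into (18), the terms $n\langle\lambda\rangle_h$ cancel and we obtain
$$MR\ge\nu-M+x([N]\setminus S^*)+\frac16\sum_i\delta_im_i+\Big(\eta\nu-\frac{5N}{72}\Big)V-\mathrm{err}.$$
The first three terms equal $M\bar K_o$. The coefficient of $V$ is positive, because $\eta\ge1/2$ and $\nu\ge N/2$. ∎

### D. Proof of Theorem 3

We use a cut-set bound averaged over the requested files, in the manner of [19].

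Let $G=512$ and $n=\lfloor(N-1)/G\rfloor$, so that $n\ge M$ for $\Lambda_0$ large. Form $n$ disjoint groups of $G$ files. In each group, independently choose one file uniformly and give it $x_i=G$. One fixed file outside the groups receives all the remaining probability. Then $N_1=n+1$ and $\bar K_o\le n/M$.

Fix a slot $t\le M/(2G)$. Each group has been requested before this slot with probability at most $1/2$. By Markov's inequality, with probability at least $1/3$ there are $n'\ge n/4$ groups that have never been requested. Call them *unseen*. Condition on such a past and on the policy's randomness. The placement is now fixed, while the chosen files in the unseen groups remain independent and uniform.

Let $\ell=\lfloor nG/(16M)\rfloor$. The number of unseen groups requested in slot $t$ has mean at least $n'G/(2M)\ge2\ell$. Its variance is at most its mean, since it is a sum of negatively correlated indicators. By Chebyshev's inequality, it is at least $\ell$ with probability at least $1/2$.

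On this event, take the first $\ell$ users who request distinct unseen groups, and condition on their identities. Let $Z$ denote their caches and $\mathcal D$ the set of their files. By symmetry, each file of an unseen group belongs to $\mathcal D$ with probability $\ell/(n'G)\le1/(4M)$.

For each fixed request vector, decodability and the independence of the files give
$$H(X)\ge\ell F-I(W_{\mathcal D};Z)\ge\ell F-\sum_{i\in\mathcal D}I(W_i;Z\mid W_1,\dots,W_{i-1}).$$
Summed over all $i\in[N]$, these conditional informations total at most $H(Z)\le\ell MF$. Hence the sum over $\mathcal D$ has mean at most $\ell F/4$.

The expected rate in slot $t$ is therefore at least
$$\frac13\cdot\frac12\cdot\frac{3\ell}4=\frac\ell8\ge\frac{2n}M.$$
At $T=\lfloor M/1024\rfloor$, the regret averaged over the instances is at least $Tn/M\ge cN$. Some instance attains this average. ∎
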